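# Stable Anomaly Detectors That Never Gain from Contamination: A Characterization by Submodular Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are trained on normal data, on the premise that anomalies in the training set can only make them worse. In this work, we ask which detectors satisfy this premise. We call a detector *self-admissible* if contaminating its training distribution never produces a rule that improves both error rates of a rule obtained from clean training. We work at the population level, on an arbitrary probability space, with densities bounded away from zero and infinity. Assume that the scores vary continuously with the contamination rate and satisfy a non-degeneracy condition. We prove that the detector is then self-admissible if and only if it ranks points by the Huber–Strassen likelihood ratio against one fixed submodular capacity. Such a detector is a minimax test against a uniquely determined family of anomalies. On finite sample spaces, we give characterizations without the non-degeneracy condition, and without any regularity at all. Finally, we consider finitely supported training distributions on a connected domain. There, a detector whose scores are continuous in the input and in the contamination rate is self-admissible only if the training data can never reverse the order of two points. This applies to the reconstruction error of any continuous autoencoder that is trained stably.

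## 1 INTRODUCTION

One-class anomaly detection fits a model to normal data and flags the points that the model scores as unusual. Autoencoders, likelihood models and support estimators all follow this scheme. None of them sees an anomaly during training, so one may ask what they can promise about anomalies.

Kim et al. (2020) made this question precise. They called an algorithm *admissible* when its objective, evaluated at the optimizer for normal data, increases under contamination by anomalies. They proved admissibility for Lipschitz continuous autoencoders when the anomalies are far from the normal data relative to the training error. They also evaluated detectors with clean and with contaminated training sets, and clean training gave the higher average AUC in each comparison reported in their main text.

Admissibility depends on the pair of distributions, and no non-constant score detects every kind of anomaly (Zhang et al., 2021). The comparison between clean and contaminated training is different, because it can be required for *all* pairs. It asks only that the algorithm do at least as well with the right training data as with the wrong data. We call this requirement *self-admissibility*. It mentions no loss, hypothesis space, metric or model of anomalies. We show that, under two regularity conditions, it determines the form of the detector.

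Our contribution has four parts.

- We define self-admissibility, and show that for densities bounded away from zero and infinity, requiring it at one contamination rate is the same as requiring it at all rates. (Sections 3.1 and 3.2)
- For such densities on any probability space, we prove that a stable, non-degenerate detector is self-admissible exactly when it ranks by the likelihood ratio against a submodular capacity. The capacity is unique and can be read off the detector. (Section 3.3)
- On finite spaces, we remove the non-degeneracy condition. We also show that, even without stability, self-admissible detectors are exactly those that minimize false alarms under a fixed notion of budget. (Section 3.4)
- We prove that on a connected domain, a stable detector with continuous scores cannot be self-admissible over finitely supported distributions if its training data ever reverse the order of two points. (Section 3.5)

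Section 2 reviews related works, Section 3 states the results, and Section 4 gives examples. All proofs are in Appendix A.

## 2 RELATED WORKS

Failures of one-class detectors are well documented. Autoencoders can reconstruct points far from the data (Bouman and Heskes, 2025). Likelihood models can prefer simple anomalies to their own training data (Nalisnick et al., 2019), which Caterini and Loaiza-Ganem (2021) attribute to an entropy term. Density rankings also depend on the parametrization (Le Lan and Dinh, 2021). These works examine particular scores, whereas we consider all maps from training distributions to scores.

A second line of work derives a detector from a postulated model of anomalies. A reference measure leads to likelihood ratios and minimum volume sets (Bishop, 1994; Polonik, 1997; Zhang and Wischik, 2022). Einmahl and Mason (1992) allow a general set function in place of volume. Our argument runs in the other direction and derives the model of anomalies from the behavior of the detector.

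The closest mathematical work is that of Huber and Strassen (1973). They showed that testing against a family described by a 2-alternating (submodular) capacity reduces to a likelihood ratio test against a least favorable member. Fujishige (1980) studied the finite construction for polymatroids. Huber and Strassen, and later Bednarski (1982), also proved converses. Those converses start from a given family and assume that least favorable members exist. Here no family is given and no optimality is assumed.

Formally, self-admissibility is the weak axiom of revealed preference (Samuelson, 1938), with distributions as prices and acceptance rules as bundles. In general this axiom does not imply that anything is being optimized (Gale, 1960). Our proofs borrow the existence argument for monotone operators (Minty, 1962; Debrunner and Flor, 1964) and, in Theorem 3, the local-to-global method of mechanism design (Saks and Yu, 2005; Archer and Kleinberg, 2014).

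## 3 PROPOSED FRAMEWORK

Let $(\mathcal X,\lambda)$ be a probability space. Sets and functions are measurable and are identified up to null sets. Let $\mathcal P$ be the set of probability densities $p$ with $\log p\in L^\infty(\lambda)$. We write $p(f)=\int fp\,d\lambda$ and $p(A)=p(1_A)$. When $\mathcal X$ is finite, $\lambda$ is uniform and $\mathcal P$ consists of all distributions with full support.

### 3.1 Formulation of Anomaly Detectors

A *detector* assigns to each training distribution $p\in\mathcal P$ a score $s_p\in L^\infty(\lambda)$, with large values indicating anomalies. In the framework of Kim et al. (2020), $s_p(x)=T(\delta_x,h_p)$, where $h_p$ minimizes an objective $T(p,\cdot)$ over a hypothesis space. We assume no such form.

A *rule* is a function $\varphi:\mathcal X\to[0,1]$ giving the probability of accepting a point as normal. If $p$ is normal and $q$ is anomalous, its false alarm rate is $1-p(\varphi)$ and its detection rate is $1-q(\varphi)$. Thresholding $s_p$ gives the rules
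$$\Gamma(p)=\big\{1_{\{s_p<t\}}+\rho\,1_{\{s_p=t\}}:\ t\in\mathbb R,\ \rho\in[0,1]\big\}.$$
A set $A$ is an *acceptance region* of $p$ if $1_A\in\Gamma(p)$. Two scores *give the same ranking* if they yield the same rules.

The set $\Gamma(p)$ is totally ordered. For every $q\in\mathcal P$, the map $\varphi\mapsto q(\varphi)$ is an $L^1(q)$-isometry from $\Gamma(p)$ onto $[0,1]$. In particular, $\Gamma(p)$ is closed in $L^1$.

### 3.2 Self-Admissibility

We say that $\psi$ *beats* $\varphi$ for $(p,q)$ if
$$p(\psi)>p(\varphi)\quad\text{and}\quad q(\psi)<q(\varphi).$$
That is, $\psi$ raises fewer false alarms and detects more anomalies. A set of rules beats another if some rule of the first beats some rule of the second. For two scores, this means that the first ROC curve lies strictly above the second somewhere. We write $p_\nu=(1-\nu)p+\nu q$.

**Definition 1.** *A detector is self-admissible at rate $\nu\in(0,1]$ if, for all $p,q\in\mathcal P$, the set $\Gamma(p_\nu)$ does not beat $\Gamma(p)$ for $(p,q)$.*

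**Proposition 1.** *The following are equivalent.*

*(a) The detector is self-admissible at rate 1.*

*(b) It is self-admissible at some rate $\nu\in(0,1]$.*

*(c) For all $p,q\in\mathcal P$ and $0\le\nu<\nu'\le1$, the set $\Gamma(p_{\nu'})$ does not beat $\Gamma(p_\nu)$ for $(p,q)$.*

We therefore omit the rate. Condition (c) says that cleaning the training data never lowers the ROC curve. The definition makes equal sense for finitely supported distributions, and the next example shows that it does not follow from admissibility.

**Example 1.** Let $\mathcal X=[-1,1]$ and $0<K<1$. Train a $K$-Lipschitz autoencoder $h:\mathcal X\to\mathcal X$ with squared reconstruction error. For $\epsilon\in(0,1/2)$, let
$$P=(1-\epsilon)\delta_0+\tfrac{3\epsilon}4\delta_1+\tfrac\epsilon4\delta_{-1},\qquad Q=(1-\epsilon)\delta_{\epsilon/2}+\tfrac{\epsilon(1+\epsilon)}4\delta_1+\tfrac{\epsilon(3-\epsilon)}4\delta_{-1}.$$
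Take $P$ as normal and $Q$ as anomalous. The optimal autoencoder for $P$ has a larger mean error on $Q$ than on $P$, so the algorithm is admissible for this pair. Yet its AUC is at most $\epsilon$. Trained on the anomalies instead, it has AUC at least $1-\epsilon$ on the same task.

### 3.3 Characterization of Self-Admissible Detectors

We use two regularity conditions.

**Definition 2.** *A detector is* stable *if $\|s_{(1-\epsilon)p+\epsilon q}-s_p\|_\infty\to0$ as $\epsilon\downarrow0$ for all $p,q\in\mathcal P$. It is* responsive *if there is $C>1$ such that, for all $p$ and $t$, the set $\{s_p<t\}$ is null whenever $p\le1/C$ on it, and the set $\{s_p>t\}$ is null whenever $p\ge C$ on it.*

Responsiveness excludes, for instance, a fixed non-constant score that ignores the data. It holds whenever there is one $\mu\in\mathcal P$, such as uniform noise, that the detector always flags at least as often as its normal data.

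**Definition 3.** *A* capacity *is a set function $V(A)=\sup_{\mu\in\mathcal B}\mu(A)$, with $\emptyset\ne\mathcal B\subset\mathcal P$, that is submodular:*
$$V(A\cup A')+V(A\cap A')\le V(A)+V(A').$$
*Its* core *is the set of $\mu\in\mathcal P$ with $\mu(A)\le V(A)$ for all $A$.*

For bounded $f\ge0$, we write $V(f)=\int_0^\infty V(f>c)\,dc$ for the Choquet integral. A *level set* of $f$ is a set $\{f>c\}$ or $\{f\ge c\}$. The next proposition is the Huber–Strassen construction in our setting.

**Proposition 2.** *Let $V$ be a capacity and $p\in\mathcal P$. There is a unique $\mu_p$ in the core such that $\mu_p(A)=V(A)$ for every level set $A$ of $\pi_p:=p/\mu_p$. Moreover, $\|\log\pi_p-\log\pi_q\|_\infty\le\|\log p-\log q\|_\infty$ for all $p,q\in\mathcal P$.*

We call $-\log\pi_p$ the *capacity score*. It is stable by Proposition 2. Our main result is the following.

**Theorem 1.** *A stable detector on $\mathcal P$ is responsive and self-admissible if and only if there is a capacity $V$ such that, for every $p\in\mathcal P$, the score $s_p$ and the capacity score $-\log\pi_p$ give the same ranking. The capacity is unique and equals*
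$$V(A)=\sup\{\mu(A):\ \mu\in\mathcal P,\ s_\mu\text{ is constant}\}.\tag{1}$$

Such a detector therefore carries a fixed model of anomalies, whether or not its designer chose one. By (1), this model consists of the distributions in which the detector finds no structure. Even their existence is part of the conclusion.

**Corollary 1.** *Consider a stable, responsive, self-admissible detector on $\mathcal P$ with capacity $V$.*

*(a) Each $\varphi\in\Gamma(p)$ maximizes the worst-case detection rate over the core of $V$, among all rules with no larger false alarm rate.*

*(b) The detector gives the same ranking as the cost-based algorithm with objective $T(p,f)=V(f)-p(\log f)$, minimized over all $f$ with $\log f$ bounded.*

*(c) Let $v_p(\alpha)=V(\varphi)$, where $\varphi\in\Gamma(p)$ has false alarm rate $\alpha$. If $v_q(\alpha)\ge v_p(\alpha)$, then $\varphi$ detects $q$ at rate at least $\alpha$.*

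*(d) If at most one training distribution gives a constant score, the detector ranks by $-\log(p/\mu)$ for a fixed $\mu\in\mathcal P$.*

Part (c) is a counterpart of the entropy condition in Proposition 2 of Kim et al. (2020). At each false alarm rate, the detector can fall below chance only on anomalies that are simpler than the normal data, as measured by $v$.

### 3.4 Finite Sample Spaces

On a finite space, responsiveness can be dropped. The only new possibility is a fixed hierarchy.

**Theorem 2.** *Let $\mathcal X$ be finite. A stable detector is self-admissible if and only if there are a partition $\mathcal X_1,\dots,\mathcal X_m$ into tiers and capacities $V_i$ on $\mathcal X_i$ such that, for every $p\in\mathcal P$:*

*(a) all points of $\mathcal X_i$ score strictly lower than all points of $\mathcal X_{i+1}$;*

*(b) $\mathcal X_i$ is ranked by the capacity score of $p(\cdot\mid\mathcal X_i)$ under $V_i$.*

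Without stability, the conclusion of Theorem 2 can fail (Section 4). The detector must still be an optimizer.

**Theorem 3.** *Let $\mathcal X$ be finite. An arbitrary detector is self-admissible if and only if each $\Gamma(p)$ has an increasing parametrization $[0,1]\ni v\mapsto\varphi_{p,v}$, continuous and bijective, such that*
$$p(\varphi_{p,v})\ge p(\varphi_{q,v})\qquad\text{for all }p,q\in\mathcal P\text{ and }v\in[0,1].$$

That is, at each budget $v$, the detector minimizes the false alarm rate over a class of rules that does not depend on the data.

### 3.5 Consequences for Autoencoders

Practical algorithms take weighted samples as input and return continuous scores. The next theorem covers this setting and does not assume responsiveness.

**Theorem 4.** *Let $\mathcal X$ be a connected topological space. Suppose that a continuous function $s_P:\mathcal X\to\mathbb R$ is assigned to each finitely supported distribution $P$. Assume that $s_{(1-\epsilon)P+\epsilon Q}\to s_P$ pointwise as $\epsilon\downarrow0$, for all such $P,Q$. If this detector is self-admissible at some rate over the finitely supported distributions, then*
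$$s_P(a)<s_P(b)\quad\Longrightarrow\quad s_Q(a)\le s_Q(b)\qquad\text{for all }P,Q,a,b.$$

Take $s_P(x)=d(x,h_P(x))$, where $h_P$ is a continuous autoencoder that varies continuously with the contamination rate. Suppose that two training sets order some pair of points oppositely. Then, at every contamination rate, there is a task on which contaminated training beats clean training somewhere on the ROC curve. This holds whatever the bottleneck, Lipschitz constant or objective.

## 4 EXAMPLES

Table 1 lists some capacities and their scores.

**Table 1:** Examples of self-admissible detectors. Here $\mu\in\mathcal P$ is fixed and $A$ is non-null.

| $V(A)$ | Ranking |
|---|---|
| $\lambda(A)$ | Negative log-likelihood |
| $\mu(A)$ | Likelihood ratio against a background |
| $(1-\epsilon)\mu(A)+\epsilon$, with $0<\epsilon<1$ | Likelihood ratio, clipped at its most normal values |
| Fraction of points within distance $r$ of $A$, on a finite metric space | Level sets that trade probability against the size of their $r$-neighborhood |

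**Stability is needed in Theorems 1 and 2.** Let $\mathcal X=\{a,b,c\}$. Let $A(p)=\{a,c\}$ if $p(a)\ge p(b)$ and $A(p)=\{b,c\}$ otherwise, and put $s_p=1-1_{A(p)}$. Since $A(p)$ is the more probable of two fixed sets, Theorem 3 shows that this detector is self-admissible. It is also responsive. But it has no fixed tiers and never gives a constant score, whereas a capacity score is constant on the core.

**Randomization avoids Theorem 4.** Let $k(x,\cdot)\in\mathcal P$ be a noise kernel, and let $Pk$ be the density of a noisy sample from a finitely supported $P$. Score a test point $x$ by $-\log(Pk)(\tilde x)$, where $\tilde x\sim k(x,\cdot)$. This is the likelihood detector applied to $Pk$ and $Qk$, so it is self-admissible. The noise must be applied to the test point as well as to the training data.

## 5 CONCLUSION

We studied detectors that never gain from contaminated training data. For densities bounded away from zero and infinity, the stable and responsive ones are exactly those that rank by a Huber–Strassen likelihood ratio against a fixed submodular capacity. On connected domains, stably trained continuous autoencoders have the property only if their training data never reverse a ranking. Our results concern exact monotonicity over all pairs of distributions. Approximate versions, and versions averaged over a random training sample, are not addressed here.

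## References

Archer, A. and Kleinberg, R. (2014). Truthful germs are contagious: A local-to-global characterization of truthfulness. *Games and Economic Behavior*, 86.

Bednarski, T. (1982). Binary experiments, minimax tests and 2-alternating capacities. *Annals of Statistics*, 10.

Bishop, C. M. (1994). Novelty detection and neural network validation. *IEE Proceedings: Vision, Image and Signal Processing*, 141.

Bouman, R. and Heskes, T. (2025). Autoencoders for anomaly detection are unreliable. *arXiv:2501.13864*.

Caterini, A. L. and Loaiza-Ganem, G. (2021). Entropic issues in likelihood-based OOD detection. *arXiv:2109.10794*.

Choquet, G. (1954). Theory of capacities. *Annales de l'Institut Fourier*, 5.

Debrunner, H. and Flor, P. (1964). Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, 15.

Denneberg, D. (1994). *Non-Additive Measure and Integral*. Kluwer.

Einmahl, J. H. J. and Mason, D. M. (1992). Generalized quantile processes. *Annals of Statistics*, 20.

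Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5.

Gale, D. (1960). A note on revealed preference. *Economica*, 27.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1.

Kim, Y., Kwon, Y., Chang, H., and Paik, M. C. (2020). Lipschitz continuous autoencoders in application to anomaly detection. In *AISTATS*.

Le Lan, C. and Dinh, L. (2021). Perfect density models cannot guarantee anomaly detection. *Entropy*, 23.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Nalisnick, E., Matsukawa, A., Teh, Y. W., Gorur, D., and Lakshminarayanan, B. (2019). Do deep generative models know what they don't know? In *ICLR*.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69.

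Saks, M. and Yu, L. (2005). Weak monotonicity suffices for truthfulness on convex domains. In *ACM Conference on Electronic Commerce*.

Samuelson, P. A. (1938). A note on the pure theory of consumer's behaviour. *Economica*, 5.

Zhang, A. and Wischik, D. (2022). Falsehoods that ML researchers believe about OOD detection. *arXiv:2210.12767*.

Zhang, L., Goldstein, M., and Ranganath, R. (2021). Understanding failures in out-of-distribution detection with deep generative models. In *ICML*.

## Appendix A PROOFS

### A.1 Proofs of Proposition 1 and Example 1

**Proof of Proposition 1.** Fix $p,q$ and two sets of threshold rules $\Gamma,\Gamma'$. Suppose that $\psi\in\Gamma'$ beats $\varphi\in\Gamma$ for $(p,q)$. For $t\in(0,1)$, choose $\varphi'\in\Gamma$ with $p_t(\varphi')=p_t(\psi)$. Then $\psi$ also beats $\varphi'$. Indeed, if $\varphi'\ge\varphi$ then $q(\varphi')>q(\psi)$, and if $\varphi'\le\varphi$ then $p(\varphi')<p(\psi)$. In either case, equality of the $p_t$-means gives the other inequality. This has two consequences.

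1. For $0\le\nu<\nu'\le1$, the set $\Gamma'$ beats $\Gamma$ for $(p_\nu,p_{\nu'})$. To see this, take $t=(\nu+\nu')/2$.
2. Let $D_\Gamma(\beta)=p(\varphi)-q(\varphi)$, where $\varphi\in\Gamma$ has $p_{1/2}(\varphi)=\beta$. Then $\Gamma'$ does not beat $\Gamma$ for $(p,q)$ if and only if $D_{\Gamma'}\le D_\Gamma$. So "does not beat" is transitive.

The first consequence shows that (a) implies (c), and (c) clearly implies (b).

Assume (b). Take $n$ so large that $p_t\in\mathcal P$ for $0\le t\le1+1/(n\nu)$. For $0\le i<n$, put $r=p_{i/n}$, $r'=p_{(i+1)/n}$ and $r''=p_{i/n+1/(n\nu)}$, so that $r'=(1-\nu)r+\nu r''$. If $\Gamma(r')$ beat $\Gamma(r)$ for $(p,q)$, it would do so for $(r,r')$, and hence for $(r,r'')$. This contradicts (b). Transitivity gives (a). ∎

**Proof of Example 1.** Let $X,X'$ be independent draws from a distribution with mean $m$ and atoms at $\pm1$. For $K$-Lipschitz $h$,
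$$\mathbb E(X-h(X))^2\ge\tfrac12\mathbb E\big[(X-X')-(h(X)-h(X'))\big]^2\ge(1-K)^2\operatorname{Var}X.$$
Equality forces $h(1)-h(-1)=2K$ and a centered residual. So the unique optimizer is $h(x)=m+K(x-m)$, with score $(1-K)^2(x-m)^2$.

The means of $P$ and $Q$ are $\epsilon/2$ and $0$. We have $\mathbb E_Q(X-\epsilon/2)^2>\epsilon>\operatorname{Var}_PX$, which gives admissibility. Under $s_P$, the anomalous atom of mass $1-\epsilon$ scores below every normal point. Under $s_Q$, the normal atom of mass $1-\epsilon$ scores below every anomaly. ∎

### A.2 Proof of Proposition 2 and Sufficiency in Theorem 1

We use the subadditivity theorem (Choquet, 1954; Denneberg, 1994, Chapter 6). It states that the Choquet integral of a monotone submodular set function, extended by $V(f+c)=V(f)+c$, is sublinear on bounded functions.

**Proof of Proposition 2.** *Existence.* Fix $\mu_0$ in the core and constants with $0<a\le p/\mu_0\le b$. As a supremum of continuous set functions, $V$ is lower semicontinuous under $L^1$ convergence of sets. By Fatou's lemma, $J(f)=V(f)-p(\log f)$ is $L^2$-lower semicontinuous on $\{a/2\le f\le2b\}$. It is also convex, so it has a minimizer $f$ on this weakly compact set. Up to a constant,
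$$J(f)=\int_{a/2}^{2b}\big[V(f>c)-p(f>c)/c\big]\,dc.$$
For $c>b$ and $A$ non-null,
$$V(A)-p(A)/c\ge\mu_0(A)(1-b/c)>0.$$
For $c<a$ and $A^c$ non-null,
$$V(A)-p(A)/c-(1-1/c)\ge\mu_0(A^c)(a/c-1)>0.$$
So clipping $f$ to $[a,b]$ would strictly lower $J$ unless $a\le f\le b$ already.

Hence $f+\epsilon g$ is feasible for every bounded $g$ and small $\epsilon$. Sublinearity and minimality show that $\mu=p/f$ satisfies $\mu(g)\le V(g)$. Taking $g=\pm1$ and $g=1_A$ shows that $\mu$ is in the core. Minimality along the ray through $f$ gives $V(f)=1=\mu(f)$. Thus $V(f>c)=\mu(f>c)$ for almost every $c$. This extends to all sets $\{f>c\}$ by lower semicontinuity, and to all sets $\{f\ge c\}$ by monotonicity.

*Uniqueness and the Lipschitz bound.* Let $\mu_p,\mu_q$ have the stated property, and suppose $p\le\kappa q$. For $c>0$, put $L=\{\pi_p>\kappa c\}$, $L'=\{\pi_q>c\}$ and $D=L\setminus L'$. Then
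$$\mu_p(D)\ge V(L)-V(L\cap L')\ge V(L\cup L')-V(L')\ge\mu_q(D).$$
If $D$ were non-null, we would get $p(D)>\kappa c\,\mu_p(D)\ge\kappa c\,\mu_q(D)\ge\kappa q(D)$, which is impossible. So $\pi_p\le\kappa\pi_q$, and both claims follow. ∎

**Sufficiency in Theorem 1.** Let $\varphi$ be a threshold rule of $-\log\pi_p$. It is a mixture of two nested level sets of $\pi_p$, so $\mu_p(\varphi)=V(\varphi)$. For a suitable $c>0$ and every rule $\chi$, we have $(\pi_p-c)(\varphi-\chi)\ge0$. Hence
$$p(\chi)-p(\varphi)\le c\big(\mu_p(\chi)-\mu_p(\varphi)\big)\le c\big(V(\chi)-V(\varphi)\big).\tag{2}$$
If $\psi\in\Gamma(q)$ beat $\varphi\in\Gamma(p)$ for $(p,q)$, then (2) for $p$ and for $q$ would give $V(\psi)>V(\varphi)>V(\psi)$. So the detector is self-admissible.

Since $\mu_p(\pi_p)=1$, every level set $A$ of $\pi_p$ satisfies $p(A)\ge\mu_p(A)=V(A)\ge\mu_0(A)$. This gives responsiveness for any $C>\exp\|\log\mu_0\|_\infty$.

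Finally, uniqueness in Proposition 2 shows that $\pi_p$ is constant exactly when $p$ is in the core. This proves (1) and the uniqueness of $V$. ∎

### A.3 Necessity in Theorem 1

Throughout this subsection, the detector is stable and self-admissible. Responsiveness is first used in Lemma 4.

Stability implies $\|s_{q+\epsilon u}-s_q\|_\infty\to0$ as $\epsilon\downarrow0$, for every bounded $u$ with $\lambda(u)=0$. A *transfer* from $G$ to $G'$, two disjoint non-null sets, is a function
$$u=\kappa\big(1_{G'}/\lambda(G')-1_G/\lambda(G)\big),\qquad\kappa>0.$$
We say that $t$ *separates* $G$ from $G'$ under $q$ if $\operatorname{ess\,sup}_Gs_q<t<\operatorname{ess\,inf}_{G'}s_q$. By stability, $t$ then separates them under $q+\epsilon u$ for small $\epsilon$.

Define the rank function
$$r_p(x)=p\big(s_p<s_p(x)\big)+\tfrac12p\big(s_p=s_p(x)\big).$$
Then $p(r_p)=1/2$, and $q(r_p)$ is the AUC of $s_p$ against $q$.

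**Lemma 1.** *(a) If $\varphi\in\Gamma(p)$, $\psi\in\Gamma(q)$ and $p(\varphi)=p(\psi)$, then $q(\psi)\ge q(\varphi)$.*

*(b) For all $p,q\in\mathcal P$, we have $q(r_p)+p(r_q)\ge1$.*

*Proof.* (a) Otherwise $\varphi\neq0$, and $\psi$ beats a slightly smaller rule in $\Gamma(p)$.

(b) Let $\varphi_\alpha\in\Gamma(p)$ and $\psi_\alpha\in\Gamma(q)$ have $p$-mean $\alpha$. By Fubini's theorem, $\int_0^1q(\varphi_\alpha)\,d\alpha=1-q(r_p)$. Likewise, for independent $X\sim p$ and $Y\sim q$,
$$\int_0^1q(\psi_\alpha)\,d\alpha=\Pr\big(s_q(Y)<s_q(X)\big)+\tfrac12\Pr\big(s_q(Y)=s_q(X)\big)=p(r_q).$$
Now apply (a) for each $\alpha$. ∎

**Lemma 2 (Locality).** *Let $T\subset T'$ be acceptance regions of both $p$ and $q$, and let $q/p$ be constant on $W=T'\setminus T$. Then $p$ and $q$ have the same acceptance regions between $T$ and $T'$.*

*Proof.* Let $t$ lie strictly between the essential infimum and supremum of $s_p$ on $W$, with $\lambda(s_p=t)=0$. Put $A=\{s_p<t\}$. Every acceptance region of $p$ strictly between $T$ and $T'$ is an $L^1$ limit of such sets. By closedness of $\Gamma(q)$ and symmetry, it suffices to show that $1_A\in\Gamma(q)$.

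Choose $\varphi\in\Gamma(q)$ with $p(\varphi)=p(A)$, and let $u=(\varphi-1_A)\,p$. Put $A_\epsilon=\{s_{p+\epsilon u}<t\}$. By stability, $T\subset A_\epsilon\subset T'$ for small $\epsilon$, and $A_\epsilon\to A$ in $L^1$. Choose $\varphi_\epsilon\in\Gamma(q)$ with $p(\varphi_\epsilon)=p(A_\epsilon)$, so that $\varphi_\epsilon\to\varphi$.

The function $\varphi_\epsilon-1_{A_\epsilon}$ is supported on $W$ and has $p$-mean zero, so it has $q$-mean zero. Lemma 1(a), applied to the pair $(q,p+\epsilon u)$, gives $\int u(\varphi_\epsilon-1_{A_\epsilon})\,d\lambda\le0$. In the limit, $p\big((\varphi-1_A)^2\big)\le0$. Hence $\varphi=1_A$. ∎

**Lemma 3 (Equilibrium).** *Let $E_1,\dots,E_k$ partition $\mathcal X$. Let $l\le h$ be positive functions with bounded logarithms, and suppose that*
$$\mathcal Q=\{q\in\mathcal P:\ l\le q\le h,\ q(E_i)=m_i\text{ for all }i\}$$
*is non-empty. Then there are $q\in\mathcal Q$ and $t_i\in[-\infty,\infty]$ such that $q=l$ on $E_i\cap\{s_q<t_i\}$ and $q=h$ on $E_i\cap\{s_q>t_i\}$.*

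*Proof.* We first find $q\in\mathcal Q$ with
$$q(r_p)\ge\tfrac12\qquad\text{for all }p\in\mathcal Q.\tag{3}$$
For $p_1,\dots,p_n\in\mathcal Q$, put $a_{ij}=p_j(r_{p_i})-1/2$. By Lemma 1(b), $y^\top ay\ge0$ for every probability vector $y$. The minimax theorem gives a probability vector $w$ with $aw\ge0$. So $\sum_jw_jp_j$ satisfies (3) for $p_1,\dots,p_n$. The constraints in (3) are weakly closed and $\mathcal Q$ is weakly compact in $L^2$, so some $q$ satisfies all of them.

Let $t_i$ be the essential infimum of $s_q$ on $E_i\cap\{q>l\}$, with $t_i=\infty$ if this set is null. The first assertion holds by definition.

If the second fails, there are non-null sets $G,G'\subset E_i$ separated by some $t$ under $q$, with $q-l$ bounded away from zero on $G$ and $h-q$ bounded away from zero on $G'$. Let $u$ be a transfer from $G$ to $G'$. For small $\epsilon$, the density $p=q+\epsilon u$ lies in $\mathcal Q$, and $t$ separates $G$ from $G'$ under $p$. Thus $r_p\le p(s_p\le t)$ on $G$, and $r_p>p(s_p\le t)$ almost everywhere on $G'$. It follows that
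$$q(r_p)=\tfrac12-\epsilon\int ur_p\,d\lambda<\tfrac12,$$
contradicting (3). ∎

Define
$$\mathcal B=\{\mu\in\mathcal P:\ \mu(A)\le q(A)\text{ for every }q\in\mathcal P\text{ and every acceptance region }A\text{ of }q\}.$$
This set is convex and relatively closed in $\mathcal P$ under $L^1$ convergence. Put $V(A)=\sup_{\mu\in\mathcal B}\mu(A)$.

**Lemma 4.** *(a) If $s_\mu$ is constant, then $\mu\in\mathcal B$.*

*(b) Let $\mu\in\mathcal B$, $q\in\mathcal P$ and $t\in[-\infty,\infty]$. If $q\le\mu$ on $\{s_q<t\}$ and $q\ge\mu$ on $\{s_q>t\}$, then $s_q$ is constant.*

*(c) If the detector is responsive, then $\mathcal B\ne\emptyset$.*

*Proof.* (a) The constant rule $\mu(A)$ lies in $\Gamma(\mu)$. Apply Lemma 1(a) with $\psi=1_A$.

(b) If $s_q$ is not constant, some $t_0\ne t$ separates two non-null sets $G,G'$ under $q$. Let $u$ be a transfer from $G$ to $G'$, and put $A=\{s_{q+\epsilon u}<t_0\}$ with $\epsilon$ small. If $t_0<t$, then $A\subset\{s_q<t\}$. If $t_0>t$, then $A^c\subset\{s_q>t\}$. In both cases $q(A)\le\mu(A)$. Hence $(q+\epsilon u)(A)=q(A)-\epsilon\kappa<\mu(A)$, contradicting $\mu\in\mathcal B$.

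(c) Apply Lemma 3 with one block, $l=1/C$ and $h=C$. By responsiveness, $\{s_q<t_1\}$ and $\{s_q>t_1\}$ are null. So $s_q$ is constant, and (a) applies. ∎

From now on, the detector is responsive. Call $E$ *tight at* $\mu\in\mathcal B$ if there are $q_n\in\mathcal P$ and acceptance regions $A_n$ of $q_n$ such that $q_n\to\mu$ and $1_{A_n}\to1_E$ in $L^1$. The sets $\emptyset$ and $\mathcal X$ are tight, and $L^1$ limits of tight sets are tight. Passing to the limit in the definition of $\mathcal B$ gives
$$\mu(E)=V(E)\qquad\text{if }E\text{ is tight at }\mu.\tag{4}$$

**Lemma 5 (Exchange).** *Let $\mu\in\mathcal B$, and suppose that $E$ is not tight at $\mu$. Then there is $\mu'\in\mathcal B$ with $\mu'\ne\mu$ such that $\mu'\ge\mu$ on $E$ and $\mu'\le\mu$ on $E^c$.*

*Proof.* Both $E$ and $E^c$ are non-null. For small $\delta>0$, apply Lemma 3 with the following data:

- on $E_1=E$, the bounds $(l,h)=(\mu,2\mu)$ and the mass $\mu(E)+\delta$;
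- on $E_2=E^c$, the bounds $(l,h)=(\mu/2,\mu)$ and the mass $\mu(E^c)-\delta$.

We obtain $q,t_1,t_2$, with $\|q-\mu\|_1=2\delta$.

If $t_1\ge t_2$, then $q\le\mu$ on $\{s_q<t_1\}$ and $q\ge\mu$ on $\{s_q>t_1\}$. Parts (b) and (a) of Lemma 4 give $q\in\mathcal B$, and we take $\mu'=q$.

If $t_1<t_2$, choose $t$ strictly between them and put $A=\{s_q<t\}$. Then $q=2\mu$ on $E\setminus A$ and $q=\mu/2$ on $A\setminus E$. Hence $\mu(E\setminus A)\le\delta$ and $\mu(A\setminus E)\le2\delta$. If this case occurred for arbitrarily small $\delta$, then $E$ would be tight. So the first case occurs for some $\delta$. ∎

**Lemma 6 (Projection).** *(a) For every $p\in\mathcal P$, there is $\mu\in\mathcal B$ at which all level sets of $\pi=p/\mu$ are tight.*

*(b) For any such $\mu$, all level sets of $\pi$ are acceptance regions of $p$.*

*Proof.* (a) For large $R$, the set $\mathcal K=\{\mu\in\mathcal B:\ p/R\le\mu\le Rp\}$ is non-empty, convex and weakly compact in $L^2$. Let $\mu$ maximize the continuous concave function $p(\log\mu)$ over $\mathcal K$.

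Take $c$ strictly between the essential infimum and supremum of $\pi$, so that $1/R<c<R$. Suppose that $E=\{\pi>c\}$ is not tight, and take $\mu'$ from Lemma 5. We have $\mu<p/c$ on $E$ and $\mu\ge p/c$ on $E^c$. So $\mu+\epsilon(\mu'-\mu)\in\mathcal K$ for small $\epsilon$. The derivative of the objective in this direction is
$$\int\pi(\mu'-\mu)\,d\lambda=\int(\pi-c)(\mu'-\mu)\,d\lambda>0,$$
a contradiction. Every other level set is $\emptyset$, $\mathcal X$, or a limit of such sets $E$.

(b) Let $E=\{\pi>c\}$ with $\lambda(\pi=c)=0$. Choose $\varphi\in\Gamma(p)$ with $\mu(\varphi)=\mu(E)$. We claim that $p(\varphi)\ge p(E)$. Otherwise, a slightly larger $\varphi'\in\Gamma(p)$ has $p(\varphi')<p(E)$ and $\mu(\varphi')>\mu(E)$. With $q_n,A_n$ from the definition of tightness, $1_{A_n}$ would then beat $\varphi'$ for $(p,q_n)$ when $n$ is large.

Thus $\int(\pi-c)(\varphi-1_E)\mu\,d\lambda\ge0$. The integrand is non-positive, so $\varphi=1_E$. The remaining level sets follow because $\Gamma(p)$ is closed. ∎

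**Completion of the proof.**

*Step 1: $V$ is submodular.* Given $A,A'$, put $D=A\cap A'$ and $E=A\cup A'$. Let
$$w=1_D+\epsilon1_{E\setminus D}+\epsilon^21_{E^c},$$
and let $\mu_\epsilon$ be given by Lemma 6 for $p\propto w$.

Let $(S,c)$ be either $(D,\epsilon^{1/2})$ or $(E,\epsilon^{3/2})$. Then $w\ge c\epsilon^{-1/2}$ on $S$ and $w\le c\epsilon^{1/2}$ off $S$. The set $L=\{w/\mu_\epsilon>c\}$ is tight. We have $\mu_\epsilon\le\epsilon^{1/2}$ on $L\setminus S$ and $\mu_\epsilon\ge\epsilon^{-1/2}$ on $S\setminus L$. So both $\mu_\epsilon(L\setminus S)$ and $\lambda(S\setminus L)$ are at most $\epsilon^{1/2}$. By (4), every $\mu'\in\mathcal B$ satisfies
$$\mu_\epsilon(S)\ge\mu'(L)-\epsilon^{1/2}\ge\mu'(S)-(1+\|\mu'\|_\infty)\epsilon^{1/2}.$$
Hence $\mu_\epsilon(S)\to V(S)$ for both choices of $S$, and
$$V(D)+V(E)=\lim_{\epsilon\downarrow0}\big[\mu_\epsilon(A)+\mu_\epsilon(A')\big]\le V(A)+V(A').$$
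So $V$ is a capacity. By (4) and Proposition 2, the distribution in Lemma 6(a) is $\mu_p$. By Lemma 6(b), every level set of $\pi_p$ is an acceptance region of $p$. It remains to show that there are no others.

*Step 2: every acceptance region is optimal.* Let $A$ be an acceptance region of $p$. It is comparable with every level set of $\pi_p$, so $\{\pi_p>c\}\subset A\subset\{\pi_p\ge c\}$ for some $c>0$.

For $\tau\in(0,1]$, put $q_\tau=(1-\tau)\mu_p+\tau p$. The functions $q_\tau/\mu_p$ and $\pi_p$ have the same level sets. By Lemma 6(b), these are acceptance regions of $q_\tau$. Since $q_\tau/p$ is constant on $\{\pi_p=c\}$, Lemma 2 shows that $A$ is an acceptance region of $q_\tau$. Letting $\tau\downarrow0$, we find that $A$ is tight at $\mu_p$. Therefore, for every set $E$,
$$p(E)-cV(E)\le p(E)-c\mu_p(E)\le p(A)-c\mu_p(A)=p(A)-cV(A).\tag{5}$$

*Step 3: ties are not broken.* Suppose that $s_p$ is non-constant on a non-null set $W=\{\pi_p=c\}$. Put $T=\{\pi_p>c\}$ and $T'=T\cup W$. Choose non-null $G,G'\subset W$ separated by some $t$ under $p$, and let $u$ be a transfer from $G$ to $G'$. For small $\epsilon$, put $p'=p+\epsilon u$ and $A=\{s_{p'}<t\}$. By stability,
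$$T\cup G\subset A\subset T'\setminus G'.$$
Apply (5) to $p'$ and $A$, with its constant $c'>0$, taking $E=T$ and then $E=T'$. Since $V(T)=\mu_p(T)$, $V(T')=\mu_p(T')$ and $V(A)\ge\mu_p(A)$, we obtain
$$c'\mu_p(A\setminus T)\le p'(A\setminus T)=c\mu_p(A\setminus T)-\epsilon\kappa,$$
$$c'\mu_p(T'\setminus A)\ge p'(T'\setminus A)=c\mu_p(T'\setminus A)+\epsilon\kappa.$$
The first line gives $c'<c$ and the second gives $c'>c$, a contradiction.

So $s_p$ is constant on every non-null set $\{\pi_p=c\}$. The acceptance regions of $p$ are therefore exactly the level sets of $\pi_p$, and the two scores give the same ranking. ∎

**Proof of Corollary 1.** (a) If $p(\chi)\ge p(\varphi)$, then (2) gives $\mu_p(\chi)\ge\mu_p(\varphi)=V(\varphi)$. Also $V(\varphi)\ge\mu(\varphi)$ for every $\mu$ in the core. So $\varphi$ has worst-case detection rate $1-V(\varphi)$, and $\chi$ does no better against $\mu_p$.

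(b) We have $T(p,f)\ge\int(\mu_pf-p\log f)\,d\lambda$, with equality at $f=\pi_p$. The integrand is uniquely minimized at $f=\pi_p$. The resulting score is $V(\pi_p)-\log\pi_p=1-\log\pi_p$.

(c) Let $\psi\in\Gamma(q)$ have $q(\psi)=1-\alpha$. If $q(\varphi)>1-\alpha$, then (2) for $q$ gives $v_p(\alpha)=V(\varphi)>V(\psi)=v_q(\alpha)$.

(d) The core is a single distribution $\mu$, so $\mu_p=\mu$ for all $p$. ∎

### A.4 Proof of Theorem 2

For sufficiency, consider two rules. If their thresholds fall in different tiers, they are pointwise comparable, so neither beats the other. If they fall in the same tier, apply Theorem 1 on that tier.

For necessity, call a set *fixed* if it is an acceptance region of every $p$. The fixed sets form a chain, and we take its successive differences as the tiers. By Lemma 2, the ranking on a tier depends only on the conditional distribution on that tier. Holding the mass outside the tier constant thus defines a stable, self-admissible detector on the tier, with no non-trivial fixed set. It suffices to prove that such a detector gives a constant score for some $\mu$. Indeed, Lemma 4(a) then gives $p(A)\ge\mu(A)$ for every acceptance region $A$ of every $p$. So the detector is responsive, and Theorem 1 applies.

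We may therefore assume that there is only one tier. Choose $p$ for which $s_p$ takes the fewest distinct values, and suppose that it takes at least two. Let $U$ be the set where $s_p$ is largest, and put $A=U^c$. Define
$$q_\tau=(1-\tau)p+\tau p(\cdot\mid U),\qquad0\le\tau<1.$$
Let $I$ be the set of $\tau$ for which $q_\tau$ and $p$ give the same ranking.

The set $I$ is open. By stability, strict inequalities between scores persist for nearby $\tau$, and by Lemma 2 no new acceptance region appears. The set $I$ is also closed. At a limit point the ranking can only become coarser, and minimality excludes this. Since $0\in I$, we get $I=[0,1)$.

Now fix any $q\in\mathcal P$. For $\tau$ near 1, there is $c$ with $q/q_\tau>c$ on $A$ and $q/q_\tau<c$ on $U$. Choose $\psi\in\Gamma(q)$ with $q_\tau(\psi)=q_\tau(A)$. Lemma 1(a) gives
$$\int(q-cq_\tau)(\psi-1_A)\,d\lambda\ge0,$$
which forces $\psi=1_A$. So $A$ is a non-trivial fixed set, a contradiction. ∎

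### A.5 Proof of Theorem 3

Suppose that the parametrizations exist and that $\varphi_{q,w}$ beats $\varphi_{p,v}$ for $(p,q)$. Then $p(\varphi_{p,w})\ge p(\varphi_{q,w})>p(\varphi_{p,v})$, so $w>v$. By symmetry $v>w$, a contradiction.

Conversely, assume self-admissibility. There are only finitely many possible sets $\Gamma$. For $z\in\mathcal P$, let $\mathcal G(z)$ consist of those $\Gamma$ for which $z$ lies in the closure of $\{p:\Gamma(p)=\Gamma\}$. Choose an open convex neighborhood $N_z$ of $z$ in $\mathcal P$ such that $\mathcal G(p)\subset\mathcal G(z)$ for $p\in N_z$. Write $\Gamma^z(\alpha)$ for the rule in $\Gamma$ with $z$-mean $\alpha$. We claim that
$$p\big(\Gamma^z(\alpha)\big)=\max_{\Gamma'\in\mathcal G(z)}p\big(\Gamma'^z(\alpha)\big)=:e_{z,p}(\alpha)\qquad\text{for }p\in N_z,\ \Gamma\in\mathcal G(p).\tag{6}$$
By continuity, it suffices to treat $\Gamma=\Gamma(p)$. Suppose that $\psi=\Gamma'^z(\alpha)$ has larger $p$-mean than $\Gamma^z(\alpha)$. Then some $\varphi\in\Gamma$ slightly above $\Gamma^z(\alpha)$ has $p(\varphi)<p(\psi)$ and $z(\varphi)>z(\psi)$. For $q$ near $z$ with $\Gamma(q)=\Gamma'$, the rule $\psi$ beats $\varphi$ for $(p,q)$. This contradiction proves (6).

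Each $e_{z,p}$ belongs to the group $H$ of increasing homeomorphisms of $[0,1]$. By (6), $\Gamma^z=\Gamma^p\circ e_{z,p}$ for $\Gamma\in\mathcal G(p)$. Hence
$$e_{z,p'}=e_{p,p'}\circ e_{z,p}\qquad\text{for }p\in N_z,\ p'\in N_z\cap N_p.$$
It follows that $p\mapsto e_{z',p}^{-1}\circ e_{z,p}$ is locally constant on $N_z\cap N_{z'}$. These maps are the transition functions of a covering space of $\mathcal P$ with discrete fiber $H$. Since $\mathcal P$ is convex, the covering has a global section. That is, there are $k_z\in H$ such that $g_p=e_{z,p}\circ k_z$ is the same for all $z$ with $p\in N_z$.

Define $\varphi_{p,v}=\Gamma(p)^p(g_p(v))$. On $N_z$, this equals $\Gamma(p)^z(k_z(v))$. By (6), the function $p\mapsto p(\varphi_{p,v})$ is locally a maximum of linear functions, so it is convex on $\mathcal P$. The linear function $p\mapsto p(\varphi_{z,v})$ lies below it on $N_z$ and agrees with it at $z$. By convexity, it lies below it on all of $\mathcal P$. ∎

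### A.6 Proof of Theorem 4

Suppose that $s_P(a)<s_P(b)$, and fix $Q$. Let $F_0$ consist of $a$, $b$ and the supports of $P$ and $Q$. Since $s_P(\mathcal X)$ is an interval, we can choose $y,z$ with
$$s_P(a)<s_P(y)<s_P(z)<s_P(b),$$
such that no point of $F_0$ has a score in $[s_P(y),s_P(z)]$. Put $F=F_0\cup\{y,z\}$ and $A=\{x\in F_0:s_P(x)<s_P(y)\}$.

Restricted to $F$ and to distributions with support $F$, the detector is stable and self-admissible. So Theorem 2 applies. For any $R$ with support $F$ and any sufficiently small $\epsilon>0$, the sets
$$A,\qquad A\cup\{y\},\qquad A\cup\{y,z\}$$
are acceptance regions of $(1-\epsilon)P+\epsilon R$.

Suppose that $y$ and $z$ lie in the same tier $U$, with capacity $V$, and put $A'=A\cap U$. By Proposition 2, the least favorable distribution on $U$ gives $y$ and $z$ the positive masses
$$m_y=V(A'\cup\{y\})-V(A'),\qquad m_z=V(A'\cup\{y,z\})-V(A'\cup\{y\}).$$
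These do not depend on $R$. Since $P(y)=P(z)=0$ and $y$ scores strictly lower than $z$, we must have $R(y)/m_y>R(z)/m_z$. This fails when $R(y)/R(z)$ is small enough.

So $y$ and $z$ lie in different tiers, and $A\cup\{y\}$ is a fixed set. It contains $a$ but not $b$. Hence $s_R(a)<s_R(b)$ for every $R$ with support $F$. Applying this to $(1-\epsilon)Q+\epsilon R$ and letting $\epsilon\downarrow0$ gives $s_Q(a)\le s_Q(b)$. ∎
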